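\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand*{\C}{\mathbb{C}}
\newcommand*{\Cp}{\overline{\mathbb{C}}_+}
\newcommand*{\Hinf}{\mathscr{H}_\infty}
\newcommand*{\Lac}{L_{\mathrm{ac}}}
\newcommand*{\Ldc}{L_{\mathrm{dc}}}
\newcommand*{\lmax}{\lambda_{\mathrm{dc}}^{\max}}
\newcommand*{\lmin}{\lambda_{\mathrm{dc},j}^{\min}}
\newcommand*{\Nj}{\mathcal{N}_{\mathrm{dc}}^j}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Saba--Gro\ss{} Stability Theorem for Proper Hybrid AC/DC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the theorem of Saba and Gro\ss{} on frequency and DC voltage stability of hybrid AC/DC power systems. For a connected network that meets their bus and DC coherency conditions, one inequality and one convergent subsequence bound the closed-loop transfer function on every bounded part of the right half-plane. Stability in $\Hinf$ follows whenever the closed loop is proper. Properness is not mentioned in the original statement. We show that it cannot be omitted, and that it is automatic for the machine and grid-forming converter models to which the theorem was applied. The proof needs no low-frequency approximation of the closed loop and no spectral gap. As a by-product, the smallest nonzero Laplacian eigenvalues can be removed from the coherency condition.
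\end{abstract}

\section{Introduction}
Transmission grids increasingly couple synchronous machines and power converters through both AC and DC lines. Their size and diversity call for stability certificates that use device models and little information about the network.

For AC networks, Pates and Mallada~\cite{PM} give such certificates for heterogeneous buses that are individually stable. For hybrid networks, Watson and Lestas~\cite{WL} use passivity of the buses and interlinking converters, while Suboti\'c and Gro\ss{}~\cite{SuG} analyze dual-port grid-forming (GFM) control. The work closest to this article is that of Saba and Gro\ss{}~\cite{SG}. Their main theorem~\cite[Thm.~1]{SG} covers any connected AC/DC topology, does not prescribe a control law, and admits marginally stable buses such as synchronous condensers.

The proof in~\cite{SG} has two parts. For $s\neq0$, it combines a singular value inequality, projections onto Laplacian null spaces, spectral gap bounds, and a Schur complement to show that the closed-loop transfer function $H(s)$ is finite. The delicate part is $s\to0$, where the AC coupling has a pole and the damping of some buses may vanish. There, $H(s)$ is said to approach a stable transfer function by methods similar to the slow coherency analysis of Min, Pates, and Mallada~\cite{MPM}. That analysis concerns a single connected Laplacian with scalar coupling dynamics. It must therefore be adapted to two Laplacians, neither of which need be connected, and this adaptation is not written out in~\cite{SG}. A later paper on AC networks with line dynamics~\cite{SG2} also treats small $|s|$ through a slow coherency estimate. We know of no other proof of the hybrid theorem.

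Our contribution is a complete proof in which $H(s)$ is never approximated. If $H(s)$ were unbounded near some point, approximate null vectors of $H^{-1}(s)$ would accumulate at a unit vector that dissipates no power. Away from the origin, completing a square excludes such a vector. At the origin, the vector must be constant across all lines, which contradicts positive average damping. Both cases use the same inequality. Its starting point, the splitting of the converter controls into subnetwork averages and deviations, is due to~\cite{SG}. Pairing a null vector with the real part of a quadratic form is the classical passivity argument (see, e.g., \cite[App.~A]{WCG}). The changes made here are to measure DC disagreement by $\|\Ldc x\|$, where $\Ldc$ is the DC Laplacian, and to take limits of vectors rather than of transfer matrices. The first removes the projections and spectral gaps, and the second removes the slow coherency analysis.

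The statement of~\cite[Thm.~1]{SG} needs one correction. Its hypotheses, imposed at finite $s$, allow $H(s)$ to be improper, and an improper transfer function is not $\Hinf$ stable. We prove that this is the only exception, so our proof covers every system that satisfies the hypotheses and for which the conclusion is true. The exception does not occur for the machines and GFM converters of~\cite{SG}.

Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:stability} states the conditions and the theorem. Sec.~\ref{sec:application} verifies properness for common devices and gives an improper example. Sec.~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Review of the Interconnected System Model}\label{sec:model}
This section summarizes the model of~\cite{SG}.

\subsection{AC and DC Networks}
The buses are $\mathcal N=\{1,\dots,n\}$. AC and DC lines are weighted by their positive susceptances and conductances, and $\Lac,\Ldc\in\mathbb R^{n\times n}$ are the resulting Laplacians. A Laplacian $L$ with line weights $w_{il}$ is symmetric and satisfies
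\begin{align}\label{eq:lap}
x^*Lx=\sum\nolimits_{\text{lines }\{i,l\}}w_{il}|x_i-x_l|^2\ge0,\qquad x\in\C^n.
\end{align}
The network is \emph{connected} if the AC and DC lines together form a connected graph on $\mathcal N$. The \emph{DC subnetworks} $\Nj$ are the components of the DC graph that contain a line. We write $\lmax$ for the largest eigenvalue of $\Ldc$ and $\lmin$ for the smallest nonzero Laplacian eigenvalue of subnetwork $j$.

\subsection{Bus and Closed-loop Dynamics}
At bus $i$, a transfer function $g_i(s)$ maps the net power to an internal variable $z_i$, which for a converter is the DC voltage. A second transfer function $k_i(s)$ maps $z_i$ to the AC frequency $\omega_i$. With $G=\diag\{g_i\}$, $K=\diag\{k_i\}$, and a power disturbance $u$, the loop equations are $z=G(u-\Ldc z-\frac1s\Lac\omega)$ and $\omega=Kz$. Hence $\omega=Hu$ and $z=K^{-1}Hu$, where
\begin{align}\label{eq:H}
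H=\Big(B+\frac1s\Lac\Big)^{-1},\quad B=G^{-1}K^{-1}+\Ldc K^{-1}.
\end{align}

Let $\C_+$ and $\Cp$ be the open and closed right half-planes, and let $S_R=\{s\in\Cp:|s|<R\}$. The functions $g_i$ and $k_i$ are meromorphic on a neighborhood of $\Cp$ and not identically zero. They need not be rational. Products are evaluated after cancellation, and a condition on the value of a function at a point presupposes that the point is not a pole.

\section{Stability Analysis}\label{sec:stability}
We first state the conditions of~\cite{SG} and the stability theorem, and then describe a weaker coherency condition for which the same proof works.

\subsection{Analytical Stability Conditions}
Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm. A transfer function is \emph{$\Hinf$ stable} if it is analytic and bounded on $\C_+$. It is \emph{proper} if it is bounded on $\Cp\setminus S_R$ for some $R$, and \emph{strictly proper} if it tends to zero as $|s|\to\infty$ in $\Cp$. Let $\kappa_j(s)$ be the average of $k_i^{-1}(s)$ over $i\in\Nj$, and set
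\begin{align*}
\xi_i(s)&=\Re\big(g_i^{-1}(s)k_i^{-1}(s)\big),\\
\Delta(s)&=\max\nolimits_j\max\nolimits_{i\in\Nj}\big|k_i^{-1}(s)-\kappa_j(s)\big|,\\
\rho(s)&=\min\nolimits_j\Re\big(\kappa_j(s)\big)/\lmax.
\end{align*}
If there are no DC lines, we set $\Delta=0$ and $\rho=1$, and Condition~\ref{cond:dc} below is void. The following lemma is the only estimate we need.

\begin{lemma}\label{lem}
Suppose that $K^{-1}$ and $G^{-1}K^{-1}$ are finite at $s$ and that $\rho(s)>0$. Let $x\in\C^n$ with $\|x\|=1$, and let $y=\Ldc x$. Then, at $s$,
\begin{align}\label{eq:key}
\Re(x^*Bx)\ge\sum\nolimits_i\xi_i|x_i|^2+\rho\|y\|^2-\Delta\|y\|.
\end{align}
\end{lemma}

See the Appendix for the proof. The next two conditions are those of~\cite{SG}, with the same numbering. In them, $\delta$, $c$, $c_1$, and $c_2$ are some positive constants.

\begin{condition}[\textbf{Bus dynamics}]\label{cond:bus}
For each $i\in\mathcal N$,
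\begin{enumerate}
\item $k_i^{-1}$ is $\Hinf$ stable,
\item $|g_i^{-1}|\le c$ on $S_\delta$,
\item $\xi_i>0$ on $\Cp\setminus\{0\}$,
\item $\frac1n\sum_{l\in\mathcal N}\xi_l>0$ on $\Cp$.
\end{enumerate}
\end{condition}

\begin{condition}[\textbf{Coherency on DC subnetworks}]\label{cond:dc}
The controls satisfy
\begin{enumerate}
\item $\Re(\kappa_j)>0$ on $\Cp$ and $\Re(\kappa_j)\ge c_1$ on $S_\delta$, for each $j$,
\item $\Delta(s)\le c_2|s|$ on $S_\delta$,
\item on $\Cp\setminus\{0\}$,
\[
4\Big(\min_i\xi_i\Big)\Big(\min_j\Re(\kappa_j)\frac{\lmin}{\lmax}\Big)>\lmax\Delta^2 .
\]
\end{enumerate}
\end{condition}

These conditions enter the proof as follows. By Conditions~1.1--1.3, neither $k_i^{-1}$ nor $g_i^{-1}k_i^{-1}$ has a pole in $\Cp$. Thus $B$ and the dampings $\xi_i$ are continuous on $\Cp$, and $\xi_i(0)\ge0$. Condition~1.4 adds that at least one bus provides damping in steady state. Since $\lmin\le\lmax$, Condition~\ref{cond:dc} gives
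\begin{subequations}\label{eq:weak}
\begin{align}
&\rho>0\ \text{ on }\Cp,\qquad \Delta(0)=0,\label{eq:weak0}\\
&\min\nolimits_i\xi_i>\Delta^2/(4\rho)\ \text{ on }\Cp\setminus\{0\}.\label{eq:weak1}
\end{align}
\end{subequations}
In words, the controls on each DC subnetwork agree in steady state, and elsewhere the bus damping exceeds the loss caused by their mismatch.

\begin{theorem}[\textbf{Frequency and DC voltage stability}]\label{thm}
Let the network be connected and let Conditions~\ref{cond:bus} and~\ref{cond:dc} hold.
\begin{enumerate}
\item For every finite $R>0$, $H(s)$ exists and is bounded on $S_R\setminus\{0\}$. Consequently, $H$ and $K^{-1}H$ are both $\Hinf$ stable if and only if $H$ is proper.
\item If $G$ is strictly proper, then $H$ is proper if and only if every $g_ik_i$ is proper.
\end{enumerate}
\end{theorem}

The Appendix contains the proof. Part~1 is \cite[Thm.~1]{SG} with properness made explicit, and Part~2 reduces properness to a check at each bus.

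One could also read the conditions as extending to $s=\infty$, meaning that $K^{-1}$ and $G^{-1}K^{-1}$ have finite limits there which satisfy the strict inequalities. Properness is then automatic, because $\Cp\cup\{\infty\}$ is compact and the proof of Part~1 applies verbatim with $R=\infty$. We do not adopt this reading, since it would exclude DC subnetworks of dual-port GFM converters, for which $\kappa_j(\infty)=0$.

\subsection{Simplified Stability Conditions}
The proof uses Condition~\ref{cond:dc} only through~\eqref{eq:weak}. Theorem~\ref{thm} therefore remains true with~\eqref{eq:weak} in place of Condition~\ref{cond:dc}. In particular, the factor $\lmin/\lmax$ can be deleted from Condition~2.3.

For example, suppose that the only DC subnetwork is a path of $N$ buses with equal conductances. Its Laplacian eigenvalues are proportional to $\sin^2\frac{m\pi}{2N}$ for $0\le m<N$, so the deleted factor is $\tan^2\frac{\pi}{2N}$. For given $\xi_i$ and $\kappa_j$, the admissible mismatch $\Delta$ grows by the factor $\cot\frac{\pi}{2N}$, which is about $6.3$ for $N=10$.

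\section{Application to Common Technologies}\label{sec:application}
We now show that properness places no restriction on the usual devices, although it cannot be dropped for arbitrary bus dynamics.

\subsection{Machines and GFM Converters}
Every synchronous machine and GFM converter in~\cite{SG} has
\[
g_i(s)=\frac{1}{M_is-g_{\mathrm{gen},i}(s)},
\]
where $M_i>0$ represents rotor inertia or DC-link capacitance, and the response $g_{\mathrm{gen},i}$ of the power source is proper. Thus $g_i(s)=O(1/|s|)$ as $|s|\to\infty$. For damper windings, dual-port GFM control, and virtual synchronous machine or droop control, $k_i(s)$ is respectively
\[
1+\gamma s,\qquad k_\omega+k_ps,\qquad \frac{m_p(C_{\mathrm{dc}}s+k_{\mathrm{batt}})}{Ts+1},
\]
with constant coefficients and $T\ge0$. Each of these is $O(|s|)$, so $G$ is strictly proper and every $g_ik_i$ is proper. For a connected network of such devices, Conditions~\ref{cond:bus} and~\ref{cond:dc} alone therefore imply that $H$ and $K^{-1}H$ are $\Hinf$ stable, exactly as asserted in~\cite{SG}. The remaining device considered there, a grid-following converter, violates Condition~1.3 and lies outside the theorem.

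\subsection{An Improper Closed Loop}
Join buses 1 and 2 by a DC line and buses 2 and 3 by an AC line, both of unit weight. Let
\[
g_1=g_2=g_3=\frac1{s+1},\quad k_1=k_2=1,\quad k_3=(s+1)^2 .
\]
Then $\xi_1=\xi_2=\Re(s+1)$, $\xi_3=\Re\frac1{s+1}$, $\kappa_1=1$, and $\Delta=0$, and both conditions hold. However, the third column of $H^{-1}(s)$ is $\big(0,-\frac1s,\frac1{s+1}+\frac1s\big)^{\top}$, which tends to zero as $s\to\infty$. Hence $H$ is unbounded on $\C_+$, and \cite[Thm.~1]{SG} does require properness. In the later AC analysis~\cite[Assumption~2]{SG2}, the bus dynamics are explicitly assumed to be proper.

\section{Conclusion}\label{sec:conclusion}
For connected hybrid AC/DC networks with a proper closed loop, we derived the stability theorem of Saba and Gro\ss{} from the inequality~\eqref{eq:key} and compactness. The argument treats the origin together with all other finite frequencies, and the only Laplacian eigenvalue it uses is $\lmax$. It does not give a numerical bound on the $\Hinf$ norm of $H$. Bounds that are uniform over families of networks remain a topic for further study.

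\appendix[Proof of the Main Results]

\begin{proof}[Proof of Lemma~\ref{lem}]
The term $G^{-1}K^{-1}$ of $B$ contributes $\sum_i\xi_i|x_i|^2$ to $\Re(x^*Bx)$. This settles the case without DC lines. Otherwise, $y$ vanishes outside the DC subnetworks, and $q_j=\sum_{i\in\Nj}y_i^*x_i$ is the quadratic form~\eqref{eq:lap} of subnetwork $j$. Thus $q_j\ge0$. Since the eigenvalues of $\Ldc$ lie in $[0,\lmax]$, we also have $\sum_jq_j=x^*\Ldc x\ge\|y\|^2/\lmax$. Now write
\[
x^*\Ldc K^{-1}x=\sum_j\kappa_jq_j+\sum_j\sum_{i\in\Nj}y_i^*(k_i^{-1}-\kappa_j)x_i .
\]
The first sum has real part at least $\rho\|y\|^2$. By the Cauchy--Schwarz inequality, the second has modulus at most $\Delta\|y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Part 1.} Suppose that $H$ fails to exist or to be bounded on $S_R\setminus\{0\}$. Then there are points $s_m\in S_R\setminus\{0\}$ and unit vectors $x_m$ such that $\big(B(s_m)+\Lac/s_m\big)x_m\to0$. In particular,
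\begin{align}\label{eq:null}
x_m^*B(s_m)x_m+\frac{1}{s_m}\,x_m^*\Lac x_m\to0 .
\end{align}
Pass to a subsequence along which $s_m\to s\in\Cp$ and $x_m\to x$. Then $\|x\|=1$, and we put $y=\Ldc x$. The second term of~\eqref{eq:null} has nonnegative real part and $B$ is continuous, so $\Re(x^*B(s)x)\le0$. Lemma~\ref{lem} yields
\begin{align}\label{eq:limit}
\sum\nolimits_i\xi_i(s)|x_i|^2+\rho(s)\|y\|^2-\Delta(s)\|y\|\le0 .
\end{align}

If $s\ne0$, completing the square in $\|y\|$ shows that the left side of~\eqref{eq:limit} is at least $\min_i\xi_i(s)-\Delta^2(s)/(4\rho(s))$. This is positive by~\eqref{eq:weak1}, a contradiction.

If $s=0$, then $\Delta(0)=0$, $\rho(0)>0$, and $\xi_i(0)\ge0$. Hence \eqref{eq:limit} forces $\Ldc x=0$ and $\sum_i\xi_i(0)|x_i|^2=0$. Multiplying~\eqref{eq:null} by $s_m$ and taking the limit gives $x^*\Lac x=0$. By~\eqref{eq:lap}, $x$ has equal entries at the two ends of every AC and DC line. The network is connected, so $|x_i|^2=1/n$ for all $i$. Thus $\frac1n\sum_i\xi_i(0)=0$, which contradicts Condition~1.4.

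Therefore $H$ exists and is bounded on every $S_R\setminus\{0\}$. As the inverse of an analytic matrix function, it is analytic on $\C_+$ and continuous on $\Cp\setminus\{0\}$. It is thus $\Hinf$ stable if and only if it is proper. In that case, $K^{-1}H$ is $\Hinf$ stable by Condition~1.1.

\emph{Part 2.} By~\eqref{eq:H}, $H^{-1}KG=I+\Ldc G+\frac1s\Lac KG$. This identity can be written in the two forms
\begin{align*}
H\big[I+\Ldc G+\tfrac1s\Lac KG\big]&=KG,\\
\big[I-\tfrac1sH\Lac\big]KG&=H(I+\Ldc G).
\end{align*}
Let $|s|\to\infty$ in $\Cp$, so that $G\to0$. If $KG$ is proper, the first bracket tends to $I$, and so $H$ is proper. If $H$ is proper, the second bracket tends to $I$, and so $KG$ is proper.
\end{proof}

\end{document}
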